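\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\Nats}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\dee}{\mathrm{d}}
\newcommand{\proj}[1]{\langle #1\rangle}

\title{Fragmentation--coagulation duality and feature allocations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much of the duality between fragmentation and coagulation survives when partitions are replaced by \emph{feature allocations}, whose subsets may overlap.
Consider an exchangeable, projective and reversible Markov process whose features split and merge, and assume that a new object can be allocated to any single feature, old or new.
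We show that no object can belong to more than two features.
If any overlap occurs, then up to speed the process belongs to one explicit two-parameter family, whose equilibria are the \emph{Hollywood} random multigraphs.
In particular, the Indian buffet process admits no such dynamics.
We then show that neither the \emph{beta diffusion tree} nor any branching variant with non-trivial overlap has a projective time reversal of any form, which answers a question of \citet{HKG}.
Finally, we show that the genealogy of the beta diffusion tree is deterministic in reverse time: the leaves alone determine the tree, its node times and its parameters.
This gives posterior consistency for the associated factor analysis model.
\end{abstract}

\section{Introduction}

Clusters that change over time are naturally modeled by letting them split and merge.
For partitions, the splits of the Dirichlet diffusion tree \citep{Neal} are undone by the mergers of Kingman's coalescent, and running the two together gives a reversible process whose equilibrium is the Chinese restaurant process \citep{TBE}.
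In many problems, however, the clusters overlap.
For example, a document may concern several topics, and a topic may divide into two that share some of its documents.
The appropriate structure is then a \emph{feature allocation} \citep{BPJ}, for which the standard prior is the \emph{Indian buffet process} \citep[IBP;][]{GG}.
\citet{HKG} constructed a fragmentation process for feature allocations, the \emph{beta diffusion tree}.
They asked whether it, or some variant of it, is dual to a coagulation process, since such a pair would provide a model of evolving feature allocations.
We show that no variant with non-trivial overlap has a dual.
We also classify the reversible split--merge models with overlap, whether or not they come from a tree.
Under a mild support condition there is exactly one family, and it allocates each object to at most two features.

\subsection{Feature allocations, projectivity, and duality}

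A feature allocation of a finite set of objects $S\subset\Nats$ is a finite multiset of non-empty subsets of $S$, called \emph{features}.
We write it as a formal sum $x=A_1+\dots+A_b$, and $x(A)$ denotes the multiplicity of $A$.
The \emph{trace} of a feature on a set $T$ is its intersection with $T$, and the restriction $x|_T$ is the sum of the non-empty traces.
An \emph{exchangeable law} $\pi$ is a family of distributions $\pi_S$ on feature allocations that is invariant under relabeling and consistent under restriction.
We write $X_S$ for a sample, abbreviate $X_{[n]}$ to $X_n$ where $[n]:=\{1,\dots,n\}$, and call $x$ \emph{possible} if $\pi_S(x)>0$.

Let $Q_S(x,y)\in[0,\infty)$, for $x\ne y$, be jump rates specified at least for every possible $x$.
They are \emph{projective} if, for all $S\subset S'$ and all possible $x'$ on $S'$,
\begin{equation}\label{eq:proj}
\sum_{y':\,y'|_S=y}Q_{S'}(x',y')=Q_S(x'|_S,\,y),\qquad y\ne x'|_S .
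\end{equation}
In words, the objects in $S$ evolve in the same way whichever other objects are included in the model.
Two projective families $F$ and $C$ are \emph{dual} with respect to $\pi$ if
\begin{equation}\label{eq:dual}
\pi_S(x)F_S(x,y)=\pi_S(y)C_S(y,x)\qquad\text{for all $S$ and all $x\ne y$,}
\end{equation}
where a side is zero if its state is not possible.
We drop the subscripts when they are clear.

This definition covers both uses of the word duality.
If $F$ and $C$ are dual, then $F+C$ is projective and reversible with respect to $\pi$.
Also, if a chain with rates $F$ has law $\pi$ at time $t>0$, then \eqref{eq:dual} defines the rates of its time reversal at that time.
A projective coagulation obtained by time reversal is therefore a dual.

\subsection{Related work}

Exchangeable and projective split--merge processes on partitions were defined by \citet{Ber}, building on homogeneous fragmentations \citep{Bertoin01} and coalescents with multiple collisions \citep{Pitman}.
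Reversible examples were found by \citet{Bertoin08} and \citet{TBE}.
The duality of \citet{Pitman} between Poisson--Dirichlet partitions has been extended by \citet{James}, using a count-valued relative of the IBP; the structures that are split and merged there are again partitions.

The Hollywood model is due to \citet{CD}, and \citet{JLR} used partition dualities to merge and shatter the vertices of such graphs.
The family of processes that appears below is likewise obtained by running the chains of \citet{Bertoin08} and \citet{TBE} on the ends of edges.
Our contribution is to prove that there are no others.
The last step of that proof resembles the characterizations of Gibbs partitions by \citet{Kerov} and \citet{GP}, although here the product form is derived and not assumed.

Evolving feature allocations with IBP marginals do exist \citep{Perrone,Palla}.
Their features are born and die but do not split or merge, and our results show that reversible, projective split--merge dynamics cannot take their place.

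For a finite tree, the recovery of the topology from pairwise frequencies, which is the first step in Section~\ref{sec:leaves}, is known in network tomography \citep{Duffield}.
In the beta diffusion tree we also recover the orientation of the nodes, their times, and the parameters.

\subsection{Outline of the article}

In Section~\ref{sec:rev}, we classify the reversible split--merge processes with overlap.
In Section~\ref{sec:nodual}, we show that the beta diffusion tree and its variants have no dual.
In Section~\ref{sec:leaves}, we reconstruct the beta diffusion tree from its leaves, and in Section~\ref{sec:app} we apply this to factor analysis.
We conclude in Section~\ref{sec:conc} with some open problems.

\section{Reversible fragmentation--coagulation processes}\label{sec:rev}

A \emph{split} replaces one feature by $k\ge2$ non-empty sets whose union is that feature.
These sets may overlap or coincide.
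A \emph{merger} replaces $k\ge 2$ features by their union.
A \emph{reversible fragmentation--coagulation process} is a pair $(Q,\pi)$ in which $\pi$ is an exchangeable law and $Q$ is a projective family of rates that is invariant under relabeling, makes only splits and mergers, and satisfies $\pi(x)Q(x,y)=\pi(y)Q(y,x)$.
The rates may depend on the whole state in any way.
Note that a merger restricts to a merger or to no change, and likewise for a split.

We call $\pi$ \emph{anchored} if every possible allocation (including that of $S=\emptyset$) remains possible when a new object is allocated to exactly one feature, which may be any existing feature or a new one.
The Chinese restaurant process and the IBP are anchored, and so is the beta diffusion tree (Lemma~\ref{lem:single}).
Some condition of this kind is needed, since any number of frozen copies of $S$ could otherwise be added to a partition-valued process.

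We first describe an example with overlap.
Give each object $i$ two \emph{ends} $(i,1)$ and $(i,2)$.
A partition $\xi$ of the ends of the objects in $S$ is a multigraph, with the blocks as vertices and the objects as edges.
Replacing each vertex by the set of objects with an end at it gives a feature allocation $\proj\xi$.
An object has one feature if it is a loop and two otherwise.
Every allocation in which each object has one or two features arises in this way, and $\proj\xi$ determines $\xi$ up to \emph{flips}, which exchange the two ends of some of the objects.

Fix $0\le\alpha<1$ and $\theta>-\alpha$, write $(a)_n:=a(a+1)\cdots(a+n-1)$, and let $0^0=1$.
When $\xi$ has $\#\xi=b$ vertices, let each set of $k\ge2$ vertices merge, and let each vertex $v$ split into given parts $u_1,\dots,u_k$, at the respective rates
\begin{equation}\label{eq:holly}
\frac{\alpha^{k-2}(k-2)!}{\prod_{i=b-k+1}^{b-1}(\theta+i\alpha)}
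\qquad\text{and}\qquad
\alpha^{k-2}(k-2)!\,\frac{\prod_{i=1}^k(1-\alpha)_{|u_i|-1}}{(1-\alpha)_{|v|-1}} .
\end{equation}
We call the image of this chain under $\xi\mapsto\proj\xi$ the \emph{Hollywood chain}.
The \emph{Hollywood law} is the image of the Ewens--Pitman distribution
\begin{equation}\label{eq:EP}
p_{\alpha,\theta}(\xi)\ \propto\ \prod_{i=1}^{\#\xi-1}(\theta+i\alpha)\prod_{v\in\xi}(1-\alpha)_{|v|-1}.
\end{equation}

\begin{thm}[Classification]\label{thm:main}
Let $(Q,\pi)$ be a reversible fragmentation--coagulation process with $Q\ne0$ and $\pi$ anchored.
Then almost surely no object belongs to more than two features, and exactly one of the following holds:
\begin{enumerate}
\item[(a)] The features are almost surely disjoint.
\item[(b)] For some $0\le\alpha<1$ and $\theta>-\alpha$, the objects that have a feature evolve as the Hollywood chain run at a constant speed. Given the set of these objects, their allocation has the Hollywood law.
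\end{enumerate}
Conversely, every Hollywood chain is a reversible fragmentation--coagulation process with an anchored equilibrium.
\end{thm}

In particular, neither the IBP nor the allocation defined by the beta diffusion tree is the equilibrium of a non-trivial reversible fragmentation--coagulation process.
To see why the number two is special, suppose that objects had three ends.
An object with two features would then have two ends in one of them, the allocation would not record which, and other objects would carry information about this.
With two ends, nothing is hidden.

The converse statement is a direct check.
Substitution shows that the rates \eqref{eq:holly} are in detailed balance with \eqref{eq:EP}.
They are projective under deletion of an end, because the merger rates satisfy \eqref{eq:rec} below and $\sum_i(|u_i|-\alpha)+(k-1)\alpha=|v|-\alpha$.
They are invariant under flips, so the image chain is Markov and inherits both properties.
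It is anchored because \eqref{eq:EP} is positive.
The rest of this section proves the direct statement.

\subsection{Conditional laws do not depend on the path}

Duality allows us to transport the conditional law of the unobserved objects along any transition of the observed ones.
For $S\subset S'$, write $\pi(x'\mid x):=\Pr\{X_{S'}=x'\mid X_S=x\}$.

\begin{lem}[Transport]\label{lem:transport}
Let $F$ have a dual with respect to $\pi$, let $x$ be possible, and let $F_S(x,y)>0$.
Then $y$ is possible, and for every $y'$ on $S'\supset S$ with $y'|_S=y$,
\[
\pi(y'\mid y)=\sum_{x':\,x'|_S=x}\pi(x'\mid x)\,\frac{F_{S'}(x',y')}{F_S(x,y)} .
\]
\end{lem}

\begin{proof}
The state $y$ is possible by \eqref{eq:dual}.
By \eqref{eq:dual}, projectivity of the dual $C$, and \eqref{eq:dual} again,
\[
\sum_{x':\,x'|_S=x}\pi(x')F(x',y')=\pi(y')\,C(y,x)=\frac{\pi(y')}{\pi(y)}\,\pi(x)F(x,y).\qedhere
\]
\end{proof}

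The ratios $F_{S'}(x',y')/F_S(x,y)$ sum to one over $y'$, and we call the step they define a \emph{conditioned jump}.
Conditioned jumps along any two paths from $x$ to $y$ must therefore produce the same law.
We use this in the manner of Kolmogorov's cycle criterion.
It applies to $Q$, which is its own dual.

\subsection{The mergers are those of a $\Lambda$-coalescent}

Because $\pi$ is anchored, the state $\{1\}+\dots+\{b\}$ is possible.
Let $\lambda_{b,k}$ be the rate at which $k$ given features merge in this state.
Projectivity gives
\begin{equation}\label{eq:rec}
\lambda_{b,k}=\lambda_{b+1,k}+\lambda_{b+1,k+1},\qquad 2\le k\le b .
\end{equation}

\begin{lem}\label{lem:lambda}
In every possible state with $b$ features, each set of $k\ge 2$ features merges at rate $\lambda_{b,k}$, the rates of mergers with the same outcome being added.
Moreover, $\lambda_{b,2}>0$ for all $b\ge2$.
\end{lem}

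\begin{proof}
Add $b$ new objects, one to each feature.
The result is possible, and its mergers are distinguished by their restrictions to the new objects.
Restricting to the new objects shows that a merger of $k$ features has rate $\lambda_{b,k}$, and restricting to the old objects gives the first claim.

Since $Q\ne0$ is reversible, some $\lambda_{b,k}$ is positive, and so $\lambda_{2,2}>0$ by \eqref{eq:rec}.
The split $\{1,2\}\to\{1\}+\{2\}$ therefore has positive rate.
By projectivity it has the same rate in the possible state $\{1,2\}+\{3\}+\dots+\{b\}$, and reversing it gives $\lambda_{b,2}>0$.
\end{proof}

\subsection{No object has three features}

\begin{lem}\label{lem:two}
Almost surely, every object belongs to at most two features.
\end{lem}

\begin{proof}
Suppose that object $1$ has $k\ge3$ features with positive probability.
Then $x:=k\{1\}+\{2\}+\{3\}+\{4\}$ is possible.
Consider the following transitions on $[4]$:
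\[
\text{(a) }\{1\}+\{2\}\to\{1,2\},\qquad
\text{(b) one copy of $\{1\}$ is removed},\qquad
\text{(c) }\{3\}+\{4\}\to\{3,4\}.
\]
Transition (b) occurs when a copy of $\{1\}$ merges with another feature containing $1$.
The paths (c,\,b,\,a) and (a,\,b,\,c) have positive rates, and both lead from $x$ to $y:=(k-2)\{1\}+\{1,2\}+\{3,4\}$.
Given $X_4=y$, choose uniformly one of the $k-2$ features of $X_5$ with trace $\{1\}$ on $[4]$, and let $P$ be the probability that it contains object $5$.
We compute $P$ along each path by Lemma~\ref{lem:transport}, starting from $X_5$ conditioned on $X_4=x$.

Call a feature \emph{hidden} if it equals $\{5\}$.
Each conditioned jump merges two features that are not hidden, together with some number $j$ of hidden ones.
By Lemma~\ref{lem:lambda}, its rate depends only on $j$ and the total number of features.
The pair is therefore uniform among those that produce the required transition, independently of $j$.
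Also, the joint law of the initial state and the three values of $j$ is the same on both paths.

The chosen feature is either an untouched original feature of object $1$, or the union formed in step (b) from two of these originals and any hidden features absorbed in that step.
In the first case it is uniform among the $k$ originals, and contains $5$ with some probability $s$.
In the second case the two originals form a uniform pair, and the union contains $5$ with some probability $s'$.
Neither number depends on the path, because (b) is the second step of both.
Since $\pi$ is anchored, object $5$ belongs to exactly one of the $k$ originals with positive probability, and so $s'>s$.

On the path (c,\,b,\,a), step (b) leaves $k-1$ features with trace $\{1\}$, one of which is the union, and step (a) removes one of them uniformly.
The second case thus has probability $1/(k-1)$.
On the path (a,\,b,\,c), step (b) merges a uniform pair among the $k$ features containing $1$, and this pair avoids the one with trace $\{1,2\}$ with probability $(k-2)/k$.
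The second case thus has probability $\frac{k-2}{k}\cdot\frac1{k-2}=1/k$.
Hence
\[
s+\frac{s'-s}{k-1}=P=s+\frac{s'-s}{k},
\]
which contradicts $s'>s$.
\end{proof}

\subsection{Two features force the Hollywood chain}

Suppose now that case (a) of Theorem~\ref{thm:main} fails, so that $2\{1\}$ is possible.
Reversing the merger $2\{1\}\to\{1\}$ and using projectivity shows that $2\{1\}+\dots+2\{n\}$ can be reached from $\{1\}+\dots+\{n\}$.
By further mergers, every $\proj\xi$ is possible.

We lift the process to multigraphs.
Let $p(\xi)$ be $\pi(\proj\xi)$ divided by the number of partitions that differ from $\xi$ by flips, including $\xi$ itself.
When $\eta$ is obtained by splitting one vertex of $\xi$ into $k$ parts, define
\begin{equation}\label{eq:lift}
\tilde Q(\xi,\eta):=\lambda_{\#\eta,k}\,p(\eta)/p(\xi).
\end{equation}

\begin{lem}[Lifting]\label{lem:lift}
The splitting rates $\tilde Q$ are projective under deletion of objects.
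\end{lem}

This needs an argument, because different splits of $\xi$ can give the same feature allocation.
It is given in Appendix~\ref{app:lift}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For each $S$, let $W(\xi)$ be proportional to $p(\xi)\prod_{j=2}^{\#\xi}\lambda_{j,2}$, normalized to equal one when every end is a vertex on its own.
It is positive, and invariant under flips and relabeling.
For a split into $k$ parts from a state with $b$ vertices, \eqref{eq:lift} becomes
\begin{equation}\label{eq:W}
\tilde Q(\xi,\eta)=\rho_{b,k}\,\frac{W(\eta)}{W(\xi)},
\qquad
\rho_{b,k}:=\frac{\lambda_{b+k-1,k}}{\prod_{j=b+1}^{b+k-1}\lambda_{j,2}},
\qquad \rho_{b,2}=1 .
\end{equation}
We call the factor by which $W$ changes when an edge is added the \emph{price} of that edge, and we determine all the prices.

\medskip\noindent{\bf (i) Prices are local.}
Let $\eta$ be obtained from $\xi$ by a binary split of a vertex that carries no end of the edge $e$.
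This is the only split of $\xi$ that restricts to $\eta-e$, so Lemma~\ref{lem:lift} gives $W(\eta)/W(\xi)=W(\eta-e)/W(\xi-e)$.
The price of $e$ is therefore unchanged if every vertex not incident to $e$ is shattered into single ends.
In particular, an edge with two new vertices has price $1$, and a loop at a new vertex has a constant price $\omega$.
Write $h(v)$ for the price of an edge from $v$ to a new vertex, $H(v)$ for that of a loop at $v$, and $J(v,z)$ for that of an edge between existing vertices $v\ne z$.
The first two depend only on the numbers of loops and of other edges at $v$.
The third depends only on these numbers for $v$ and $z$ and on the number of edges joining them.

\medskip\noindent{\bf (ii) Edges to a new vertex.}
Consider a split of $v$ into $u_1,u_2$ in a state with $b$ vertices, and add an edge from $v$ to a new vertex.
In an extension of the split, the new end at $v$ joins $u_1$, joins $u_2$, or forms a third part.
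Lemma~\ref{lem:lift} and \eqref{eq:W} give
\begin{equation}\label{eq:h}
h(v)=h(u_1)+h(u_2)+\rho_{b+1,3}.
\end{equation}
Taking the state to consist of $b$ disjoint loops shows that $\rho_{b,3}$ has the same value $\rho\ge0$ for all $b\ge2$.
Thus $h+\rho$ is additive over splits, and $h(v)=h_{|v|}$, where
\[
h_d:=cd-\rho\qquad\text{for a constant }c>\rho .
\]

\medskip\noindent{\bf (iii) Edges between existing vertices.}
Adding an edge from $v$ to $z$ instead gives $J(v,z)=J(u_1,z)+J(u_2,z)+\rho\,h(z)$.
By \eqref{eq:h} and symmetry, $K(v,z):=J(v,z)-h(v)h(z)$ is additive over splits of either argument.
It is therefore a sum over pairs consisting of an end at $v$ and an end at $z$.
By (i), each pair contributes a constant $K_1$ if its ends belong to the same edge, and a constant $K_0$ otherwise.

A path of three edges can be built from one side, or by joining two disjoint edges.
This gives $h_1^2=h_1^2+K_0$, so $K_0=0$.
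Starting from a single edge, we can add a parallel edge and an edge to a new vertex in either order.
This gives $(h_1^2+K_1)h_2=h_1(h_1h_2+K_1)$, so $K_1=0$.
Hence $J(v,z)=h(v)h(z)$.

\medskip\noindent{\bf (iv) Loops.}
Add a loop at $v$.
In an extension of the split, its two ends may both join $u_1$, both join $u_2$, or join one each.
Alternatively, one end may form a new part, both may form one new part, or each may form a new part.
Therefore
\begin{equation}\label{eq:H}
H(v)=H(u_1)+H(u_2)+2h(u_1)h(u_2)+\rho_{b,3}\bigl[2h(u_1)+2h(u_2)+\omega\bigr]+\rho_{b,4}.
\end{equation}
Put $L:=H-h^2$.
For $b\ge2$, equations \eqref{eq:h} and \eqref{eq:H} give $L(v)=L(u_1)+L(u_2)+\rho\omega+\rho_{b,4}-\rho^2$.
As in (ii), the constant term does not depend on $b\ge2$, so $L(v)$ is an affine function of $|v|$.
Thus $H(v)=H_{|v|}$ with $H_d=h_d^2+O(d)$.

Adding a loop and an edge to a new vertex in either order gives $H_dh_{d+2}=h_dH_{d+1}$.
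Hence $H_d/(h_dh_{d+1})$ is constant in $d$.
It tends to one, so $H_d=h_dh_{d+1}$.
Building a loop with one further edge attached in both orders gives $\omega h_2=H_1$, so $\omega=h_1$.
All the prices are now known, and adding the edges one at a time gives
\begin{equation}\label{eq:prod}
W(\xi)=\prod_{v\in\xi}h_1h_2\cdots h_{|v|-1}.
\end{equation}

\medskip\noindent{\bf (v) The parameters.}
Let $v$ consist of $n$ loops, and compare \eqref{eq:H} for $b=1$ with the same equation after a disjoint loop has been added.
We find that $(\rho_{1,3}-\rho)(4cn-4\rho+\omega)$ does not depend on $n$, so $\rho_{1,3}=\rho$.
By \eqref{eq:rec},
\[
\rho=\rho_{b,3}=\frac{\lambda_{b+1,2}-\lambda_{b+2,2}}{\lambda_{b+1,2}\,\lambda_{b+2,2}}=\frac1{\lambda_{b+2,2}}-\frac1{\lambda_{b+1,2}},\qquad b\ge1 .
\]
Set $\alpha:=\rho/c\in[0,1)$ and $\theta:=1/(c\lambda_{2,2})-\alpha>-\alpha$.
Then $1/\lambda_{b,2}=c(\theta+(b-1)\alpha)$.
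These values determine all the $\lambda_{b,k}$ through \eqref{eq:rec}, so the merger rates are those of \eqref{eq:holly} divided by $c$.
Since $h_d=c(d-\alpha)$, equation \eqref{eq:prod} shows that $p$ is proportional to \eqref{eq:EP}, and reversibility then identifies the splitting rates.

Finally, splits and mergers preserve the set of objects that have a feature, and by projectivity the other objects do not affect the rates.
On that set the Hollywood chain is finite and irreducible, so the conditional equilibrium is the Hollywood law.
\end{proof}

\section{The beta diffusion tree and its variants have no dual}\label{sec:nodual}

Theorem~\ref{thm:main} does not yet settle the question for diffusion trees.
Their particles may stop, so that a feature loses objects, and a dual might then make moves other than mergers.
In this section we assume nothing about the moves of the dual, and we do not assume that $\pi$ is anchored.

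A \emph{branching rule} assigns to each finite non-empty $A\subset\Nats$ a finite measure $q_A$ on the feature allocations $\sigma$ of $A$ other than the single feature $A$.
We require invariance under relabeling, and that $q_A(\sigma)=\sum_{\sigma'|_A=\sigma}q_{A'}(\sigma')$ for $A\subset A'$.
If $q_A(\sigma)>0$, then we call $\sigma$ a \emph{move} of the \emph{parent} $A$, and we call its features \emph{fragments}.
The fragments need not cover $A$, and there may be none.
Letting every feature make moves independently gives the projective rates
\[
F(x,y)=\sum_A x(A)\,q_A(y-x+A),
\]
where $q_A$ vanishes on formal sums that are not allocations of $A$.

The beta diffusion tree has replicate and stop parameters $\lambda_r,\theta_r,\lambda_s,\theta_s>0$.
The sets of objects on its branches follow the branching rule
\begin{equation}\label{eq:bdt}
q_A(A+B)=\lambda_r\theta_r\,\mathrm B(j,\theta_r+m-j),\qquad
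q_A(A\setminus B)=\lambda_s\theta_s\,\mathrm B(j,\theta_s+m-j),
\end{equation}
where $B\subseteq A$, $|A|=m$, $|B|=j\ge1$, and $\mathrm B$ is the beta function \citep[Section~2.1 and Appendix~B]{HKG}.
Variants with other rates, with more than two branches at a node, with exchangeable branches, or without stops are also branching rules.

\begin{thm}[No dual]\label{thm:nodual}
Suppose that a branching rule has a dual with respect to an exchangeable law under which two objects share a feature with positive probability.
Then, disregarding fragments that consist of one object, either
\begin{enumerate}
\item[(a)] the fragments of every move are pairwise disjoint, or
\item[(b)] every fragment of every move equals its parent.
\end{enumerate}
In particular, the beta diffusion tree has no such dual for any values of its parameters.
\end{thm}

In case (a) the descendants of a feature are disjoint, as for partitions, and in case (b) features are only copied or deleted whole.
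The Hollywood chain is not a counterexample, because the way one of its features splits depends on which members have a second feature.

We need two consequences of exchangeability.
Let $\sigma$ be a move of $A$.
The probabilities $q_{A'}(\sigma')/q_A(\sigma)$, for $\sigma'|_A=\sigma$, define a random extension of $\sigma$ to all objects.
Number the fragments of $\sigma$, breaking ties uniformly at random, and for $i\notin A$ let $R_i$ be the set of those whose extension contains $i$.
The sequence $(R_i)$ is exchangeable and takes values in a finite set.
De Finetti's theorem therefore gives the following rule, which we call \emph{cloning}: if some values occur together with positive probability, then so does every finite sequence of those values.

\begin{lem}\label{lem:large}
For every exchangeable law and every $L$, the probability that some feature of $X_m$ contains $\{1,2\}$ and has at most $L$ objects tends to zero as $m\to\infty$.
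\end{lem}

\begin{proof}
If object $1$ has at most $K$ features, then at most $KL$ objects share with it a feature of size at most $L$.
By exchangeability, the probability is at most $\Pr\{X_1(\{1\})>K\}+KL/(m-1)$.
Let $m\to\infty$ and then $K\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nodual}]
Suppose that (a) and (b) both fail.

\medskip\noindent{\bf (i) Two moves are available.}
Since (a) fails, some move has two intersecting fragments with at least two objects each.
If they share only one object, then we restrict to one other object from each fragment and clone the shared object.
In either case we obtain a move with two fragments that share two objects, so
\begin{equation}\label{eq:O}
\text{some move of $\{1,2\}$ has at least two fragments equal to $\{1,2\}$.}
\end{equation}
Since (b) fails, some move of $[3]$ has the fragment $\{1,2\}$.
Restricting to $\{1,3\}$, cloning object $2$, and relabeling shows that
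\begin{equation}\label{eq:S}
\text{for $|A|\ge3$ and $i\in A$, some move of $A$ has the fragment $A\setminus\{i\}$.}
\end{equation}
We now distinguish two cases.

\medskip\noindent{\bf (ii) Some move has two fragments that share two objects and are not both equal to the parent.}
Label two shared objects $1$ and $2$, and let $3$ be missing from one of the two fragments.
Restrict the move to $\{1\}$.
With positive probability $(R_2,R_3)=(R,R')$, where $|R|\ge2$ and $R\not\subseteq R'$.
By cloning, the event $R_2=\dots=R_5=R$, $R_6=R'$ has positive probability.
Fix a move $\tau$ of $[3]$ that occurs with positive probability on this event.
It has $r:=|R|\ge2$ fragments equal to $[3]$ and none equal to $\{1,2\}$.

Let $\mu_j$ be the expected number of fragments containing $[3+j]$ in the random extension of $\tau$.
With positive probability one of the fragments contains $[5]$ but not $6$, so exchangeability gives $r>\mu_1>\mu_2>0$.
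Choose $j\in\{1,2\}$ with $\mu:=\mu_j\ne1$, and put $m:=3+j$ and $B:=[m]\setminus\{3\}$.
By \eqref{eq:S}, some move of $[m]$ has the fragment $B$.
Let $\kappa$ be its restriction to $[3]$, and write $\delta_\tau:=\tau-[3]$ and $\delta_\kappa:=\kappa-[3]$.
For a possible $x$ on $[3]$, put $k:=x([3])$, $l:=x(\{1,2\})$, and
\[
M(x):=\EE\bigl[X_m([m])\mid X_3=x\bigr],\qquad G(x):=\EE\bigl[X_m(B)\mid X_3=x\bigr].
\]

Let $k\ge1$.
The transition $x\to x+\delta_\tau$ increases $k$, so its parent is uniform among the $k$ features with trace $[3]$.
Lemma~\ref{lem:transport} gives
\begin{equation}\label{eq:tau}
M(x+\delta_\tau)=M(x)+(\mu-1)M(x)/k,\qquad G(x+\delta_\tau)=G(x).
\end{equation}
The transition $x\to x+\delta_\kappa$ increases $l$, so its parent has trace $[3]$ or $\{1,2\}$.
Its rate is $ka+la'$, where $a:=q_{[3]}(\kappa)>0$ and $a':=q_{\{1,2\}}(\delta_\kappa+\{1,2\})\ge0$.
Only the parents $[m]$ and $B$ can change the multiplicity of $B$, so Lemma~\ref{lem:transport} gives
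\begin{equation}\label{eq:kappa}
G(x+\delta_\kappa)-G(x)=\frac{\beta M(x)+\beta'G(x)}{ka+la'},
\end{equation}
with the finite constants
\[
\beta:=\sum_{\sigma|_{[3]}=\kappa}q_{[m]}(\sigma)\,\sigma(B)>0,\qquad
\beta':=\sum_{\sigma|_{[3]}=\delta_\kappa+\{1,2\}}q_B(\sigma)\,(\sigma(B)-1).
\]

By Lemma~\ref{lem:large} and exchangeability, there is a possible $x$ with $M(x)>0$.
After adding $\delta_\tau$ once, we may assume that $k\ge2$.
For $n\ge0$, put $x_n:=x+n\delta_\tau$, $k_n:=k+n(r-1)$ and $M_n:=M(x_n)$.
The state $x_n+\delta_\kappa$ is also reached from $x+\delta_\kappa$ by $n$ steps $\delta_\tau$.
By \eqref{eq:tau}, neither $G(x_n)$ nor $G(x_n+\delta_\kappa)$ depends on $n$.
Since $l$ does not change, \eqref{eq:kappa} shows that $M_n$ is an affine function of $n$.
However, \eqref{eq:tau} gives
\[
M_{n+1}-M_n=(\mu-1)\frac{M_n}{k_n}
\qquad\text{and}\qquad
\frac{M_{n+1}}{k_{n+1}}=\frac{k_n+\mu-1}{k_n+r-1}\cdot\frac{M_n}{k_n}<\frac{M_n}{k_n}.
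\]
Since $\mu\ne1$, the increments of $M_n$ are not constant, which is a contradiction.

\medskip\noindent{\bf (iii) Any two fragments that share two objects both equal the parent.}
Let $\tau$ be the move in \eqref{eq:O}, with $r\ge2$ fragments equal to $\{1,2\}$, and put $\delta_\tau:=\tau-\{1,2\}$.
Choose $k\ge1$ with $\Pr\{X_2(\{1,2\})=k\}>0$, and put $K:=k+r-1$.
By Lemma~\ref{lem:large}, there is a possible $x'$ on some $[m]$ with exactly $k$ features containing $\{1,2\}$, each having at least $K+2$ objects.
Apply an extension of $\tau$ to one of them, which replaces it by $r$ copies of itself and fragments not containing $\{1,2\}$.
There are now $K$ features containing $\{1,2\}$.

To each such feature $A$ in turn, apply a move from \eqref{eq:S} with $i\notin\{1,2\}$.
By the assumption of this case, $A\setminus\{i\}$ is the only fragment containing $\{1,2\}$.
There are at least $K$ choices of $i$ each time, so we can make the $K$ resulting sets distinct.
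The final state $y'$ is possible, and its restriction to $\{1,2\}$ is
\[
y=x'|_{\{1,2\}}+\delta_\tau+\delta_1+\dots+\delta_K ,
\]
where each $\delta_n$ is zero or the increment of a move of $\{1,2\}$ with exactly one fragment $\{1,2\}$.
Omitting $\tau$ from this path shows that $y-\delta_\tau$ is possible and that $F(y-\delta_\tau,y)>0$.
By Lemma~\ref{lem:transport}, $y'$ must be the outcome of a move that restricts to $\tau$.
It therefore has $r\ge2$ identical features containing $\{1,2\}$, which contradicts its construction.
\end{proof}

\section{The beta diffusion tree is determined by its leaves}\label{sec:leaves}

We next describe what the time reversal of the beta diffusion tree actually does.
In Kingman's coalescent, the present state says nothing about which pair will merge next.
In the beta diffusion tree on $\Nats$, we will see that it determines every merger and its time.

\subsection{A Poisson construction}

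We use the analogue of the beta process representation of the IBP \citep{TJ}.
On $(0,1)$, let
\[
\nu_r(\dee u):=\lambda_r\theta_r\,u^{-1}(1-u)^{\theta_r-1}\dee u,\qquad
\nu_s(\dee z):=\lambda_s\theta_s\,z^{-1}(1-z)^{\theta_s-1}\dee z .
\]
A \emph{line} $v$ runs from its birth time $b_v$ to time $1$, and the root line is born at time $0$.
Each line carries independent Poisson processes of \emph{replicate marks} $(t,u)$ and \emph{stop marks} $(t,z)$, with intensities $\dee t\,\nu_r(\dee u)$ and $\dee t\,\nu_s(\dee z)$.
A child line is born at every replicate mark, and the children of a line are named in decreasing order of $u$.
Let $\Ecal$ denote the collection of all lines and marks.

Given $\Ecal$, each object independently sends a particle along the root.
A particle stops at a stop mark with probability $z$.
At a replicate mark it continues, and with probability $u$ it also sends a copy along the child.
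Since $\int u\,\nu_r(\dee u)<\infty$, each object has finitely many particles.
Integrating $u^j(1-u)^{m-j}$ against $\nu_r$ and $\nu_s$ gives \eqref{eq:bdt}, so this is the beta diffusion tree.
We identify each line with the leaf, or feature, at which it ends.

Given $\Ecal$, an object has a particle on line $v$ at time $t$ with probability
\[
p_v(t)=p_v(b_v)\prod_{\text{stop marks }(s,z)\text{ on }v,\ s\le t}(1-z).
\]
Here $p_v(b_v)=1$ for the root, and $p_c(b_c)=u\,p_v(t)$ for the child $c$ born at the mark $(t,u)$ on $v$.
Both $\nu_r$ and $\nu_s$ are infinite measures with finite first moment.
Almost surely, then, both kinds of marks have dense times and summable sizes on every line, and each $p_v$ is positive, right-continuous and strictly decreasing.

\begin{lem}\label{lem:single}
Almost surely, for every leaf $v$, an object belongs to $v$ and to no other leaf with positive probability given $\Ecal$.
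\end{lem}

\begin{proof}
A particle reaches $v$ with probability $p_v(1)>0$.
Given this, it declines every unnecessary replicate mark on its route with probability $\prod(1-u)>0$.
The route changes line finitely many times, and each time one particle is left on the parent line.
Each of these particles independently stops before replicating with positive probability.
\end{proof}

\subsection{Reconstruction}

Let $f_{vw}$ be the probability, given $\Ecal$, that an object belongs to both leaves $v$ and $w$, and write $f_v:=f_{vv}$.
By the law of large numbers, these are the limiting frequencies of the features and of their pairwise intersections.

\begin{thm}[Reconstruction]\label{thm:leaves}
Almost surely, the array $(f_{vw})$, with the leaves listed in any order, determines $\Ecal$ and $(\lambda_r,\theta_r,\lambda_s,\theta_s)$, by a measurable procedure that does not depend on the parameters.
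The feature allocation of $\Nats$ at time $1$ therefore determines the tree, its original and divergent branches, and the times of all its replicate and stop nodes.
\end{thm}

\begin{proof}
\noindent{\bf (i) The branching structure.}
Define $d(v,w):=f_vf_w/f_{vw}$.
Let $v\ne w$, and let their routes from the root separate at the replicate mark $(t,u)$ on the line $\ell$.
Given that a particle reaches this mark, the events that it reaches $v$ and $w$ are independent.
Hence
\[
d(v,w)=p_\ell(t).
\]
The occupation probabilities decrease strictly along every route.
The leaves that lie beyond this mark on the same side as $v$ are therefore exactly those $v'$ with $d(v,v')<d(v,w)$.
This identifies both sides of every replicate mark.

\medskip\noindent{\bf (ii) Original and divergent branches.}
Consider the supremum of $d$ over pairs of leaves on one side of the mark.
Replicate marks accumulate at $t$ from the right, both on $\ell$ and on its child.
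By right-continuity, the supremum is $p_\ell(t)$ on the original side and $u\,p_\ell(t)$ on the divergent side.
This distinguishes the sides and reveals $u$.
We now know, for every line, the set of leaves descending from it.
The line's own leaf is the only member of this set that lies in no smaller such set, and inclusion gives the parent of each line.

\medskip\noindent{\bf (iii) Node times.}
Let $n_v(\varepsilon)$ be the number of children of $v$ with $u>\varepsilon$.
The strong law for Poisson processes gives $n_v(\varepsilon)/\nu_r(\varepsilon,1)\to1-b_v$ as $\varepsilon\downarrow0$, and so
\[
b_v=1-\lim_{\varepsilon\downarrow0}\frac{n_v(\varepsilon)}{n_{\mathrm{root}}(\varepsilon)} .
\]
This gives all the replicate marks.
We also know $p_v(b_c)=d(v,c)$ for every child $c$ of $v$.
These times are dense, so $p_v$ is determined, and its jumps give the stop marks.

\medskip\noindent{\bf (iv) Parameters.}
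Infinitely many children of the root are born before time $1/2$, and their marks in $(1/2,1)$ are independent and identically distributed.
The law of large numbers recovers $\nu_r(\varepsilon,1)$ and $\nu_s(\varepsilon,1)$ for all rational $\varepsilon\in(0,1)$, and hence the four parameters.
\end{proof}

\section{Application: Consistency of the hierarchical factor model}\label{sec:app}

In the factor analysis model of \citet{HKG}, the feature allocation is not observed.
Brownian motions in $\mathbb R^D$ run along the lines, each child starting from the position of its parent, and $\bm x_v$ denotes the final position of line $v$.
The data are
\[
\bm y_n=\sum_{v\ni n}\bm x_v+\bm\varepsilon_n,\qquad n\ge1,
\]
where the $\bm\varepsilon_n$ are independent $\mathcal N(\bm 0,\sigma_Y^2\bm I_D)$ vectors.
Give the positive hyperparameters any prior, and let $\Theta:=(\Ecal,(\bm x_v),\lambda_r,\theta_r,\lambda_s,\theta_s,\sigma_Y)$.

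\begin{cor}[Posterior consistency]
Let $D\ge1$ and let $g$ be a real measurable function.
For prior-almost every $\Theta$, the posterior law of $g(\Theta)$ given $\bm y_1,\dots,\bm y_N$ converges weakly, almost surely, to the point mass at its true value.
\end{cor}

\begin{proof}
Given $\Theta$, the data are independent with a common law $P_\Theta$.
The theorem of \citet{Doob} gives the conclusion whenever the parameter space is standard Borel and $\Theta\mapsto P_\Theta$ is measurable and injective on a set of full prior measure \citep[see][Section~6.2]{GvdV}.
We verify injectivity.

We have $P_\Theta=\mu*\mathcal N(\bm 0,\sigma_Y^2\bm I_D)$, where $\mu$ is the law of $\sum_{v\ni1}\bm x_v$.
This law is discrete, because there are countably many finite sets of leaves.
If there were two such representations with different variances, then taking characteristic functions would express one discrete law as a Gaussian convolution of the other, which is impossible.
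Thus $P_\Theta$ determines $\sigma_Y$ and $\mu$.

Given $\Ecal$ and the hyperparameters, any finite collection of the $\bm x_v$ has a non-degenerate Gaussian law, so almost surely the $\bm x_v$ are linearly independent over $\mathbb Q$.
Each is an atom of $\mu$ by Lemma~\ref{lem:single}.
They are therefore exactly the non-zero atoms that are not sums of two or more non-zero atoms.
For a finite set of leaves $R$, the mass of $\mu$ at $\sum_{v\in R}\bm x_v$ is the probability that an object has exactly the features in $R$.
These masses determine $(f_{vw})$, and Theorem~\ref{thm:leaves} determines the rest of $\Theta$.
\end{proof}

\section{Conclusion and future work}\label{sec:conc}

Under the anchoring condition, the duality between fragmentation and coagulation extends from partitions to exactly one family of overlapping allocations.
That family is a model of evolving networks whose vertices split and merge, and for $\alpha>0$ its equilibria have power-law degrees \citep{CD}.
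It does not come from a tree of independently evolving features, and no such tree with non-trivial overlap has a dual.
For the beta diffusion tree, the overlaps retain a complete record of the genealogy.

Several questions remain.
Our classification uses reversibility, and we do not know whether the IBP can be stationary for a projective split--merge process that is not reversible.
One could also allow births and deaths of features alongside splits that depend on the whole state, a case covered by neither Theorem~\ref{thm:main} nor Theorem~\ref{thm:nodual}.
Finally, our consistency result holds almost everywhere under the prior and gives no rate, and it would be useful to know how accurately a node can be dated from $N$ objects.

\appendix

\section{Lifting the rates to multigraphs}\label{app:lift}

We prove Lemma~\ref{lem:lift}.
Let $\xi'$ restrict to $\xi$ when some objects are deleted, and let $\eta$ be a split of the vertex $v$ of $\xi$.
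Write $T(\xi',\eta)$ for the sum of $\tilde Q(\xi',\eta')$ over the splits $\eta'$ of $\xi'$ that restrict to $\eta$.
We must show that $T(\xi',\eta)=\tilde Q(\xi,\eta)$.

\medskip\noindent{\bf (i) Equality after summation.}
Put $x:=\proj\xi$ and $y:=\proj\eta$.
Sum $p(\xi^*)\tilde Q(\xi^*,\eta^*)$ over all splits $\xi^*\to\eta^*$ with $\proj{\xi^*}=x$ and $\proj{\eta^*}=y$.
By \eqref{eq:lift} and Lemma~\ref{lem:lambda}, the result is $\pi(y)Q(y,x)=\pi(x)Q(x,y)$.
By flip invariance, the total lifted rate from $\xi$ to splits with image $y$ is therefore $Q(x,y)$.
The same holds at $\xi'$, so projectivity of $Q$ gives
\begin{equation}\label{eq:sum}
\sum_{\eta^*}T(\xi',\eta^*)=\sum_{\eta^*}\tilde Q(\xi,\eta^*),
\end{equation}
where both sums run over the splits $\eta^*$ of $\xi$ with $\proj{\eta^*}=y$.

Let such an $\eta^*$ split the vertex $v^*$, and let $A$ and $A^*$ be the features of $v$ and $v^*$.
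Then $\sum_iB_i-A=\sum_iB_i^*-A^*$, where the $B_i$ and $B_i^*$ are the features of the parts.
If $A\ne A^*$, then $A$ is one of the $B_i$, $A^*$ is one of the $B_i^*$, and the remaining parts have the same features.
An object in a remaining part would then have both ends at $v$ and also both ends at $v^*$, which is impossible.
Hence $A=A^*$, and the two splits have the same multiset of features.
Call two distinct vertices \emph{twins} if they have the same feature.

\medskip\noindent{\bf (ii) The vertex $v$ has no twin.}
Then $v^*=v$, and $\eta^*$ differs from $\eta$ only by flips of loops at $v$.
Such flips fix both $\xi$ and $\xi'$.
The terms on each side of \eqref{eq:sum} are thus all equal, and the claim follows.

\medskip\noindent{\bf (iii) The vertex $v$ has a twin $z$.}
Every edge at $v$ or $z$ joins the two, and flipping all these edges fixes $\xi$ and exchanges $v$ with $z$.
The sums in \eqref{eq:sum} have two terms, namely $\eta$ and its image under this flip, and the two terms on the right are equal.
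The claim therefore holds whenever $\xi'$ has a symmetry extending this flip.
This is so if $v$ and $z$ are still twins in $\xi'$.
It is also so for the extension $\xi^+$ of $\xi$ obtained by adding one new loop at each of $v$ and $z$.

In the remaining case, the vertex containing $v$ has no twin in $\xi'$, and it has none in $\xi^+$ either.
Let $\xi''$ be $\xi'$ with the same two new loops added, so that it extends both.
Applying (ii) to the splits of $\xi'$ and of $\xi^+$ that restrict to $\eta$ gives
\[
T(\xi',\eta)=T(\xi'',\eta)=T(\xi^+,\eta)=\tilde Q(\xi,\eta),
\]
which completes the proof. \qed

\begin{thebibliography}{99}
\small

\bibitem[Berestycki(2004)]{Ber}
J.~Berestycki. Exchangeable fragmentation-coalescence processes and their equilibrium measures. \emph{Electronic Journal of Probability}, 9:770--824, 2004.

\bibitem[Bertoin(2001)]{Bertoin01}
J.~Bertoin. Homogeneous fragmentation processes. \emph{Probability Theory and Related Fields}, 121:301--318, 2001.

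\bibitem[Bertoin(2008)]{Bertoin08}
J.~Bertoin. Two-parameter Poisson--Dirichlet measures and reversible exchangeable fragmentation-coalescence processes. \emph{Combinatorics, Probability and Computing}, 17:329--337, 2008.

\bibitem[Broderick et~al.(2013)]{BPJ}
T.~Broderick, J.~Pitman, and M.~I. Jordan. Feature allocations, probability functions, and paintboxes. \emph{Bayesian Analysis}, 8:801--836, 2013.

\bibitem[Crane and Dempsey(2018)]{CD}
H.~Crane and W.~Dempsey. Edge exchangeable models for interaction networks. \emph{Journal of the American Statistical Association}, 113:1311--1326, 2018.

\bibitem[Doob(1949)]{Doob}
J.~L. Doob. Application of the theory of martingales. In \emph{Le Calcul des Probabilit\'es et ses Applications}, pages 23--27. CNRS, 1949.

\bibitem[Duffield et~al.(2002)]{Duffield}
N.~G. Duffield, J.~Horowitz, F.~Lo~Presti, and D.~Towsley. Multicast topology inference from measured end-to-end loss. \emph{IEEE Transactions on Information Theory}, 48:26--45, 2002.

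\bibitem[Ghosal and van~der Vaart(2017)]{GvdV}
S.~Ghosal and A.~van~der Vaart. \emph{Fundamentals of Nonparametric Bayesian Inference}. Cambridge University Press, 2017.

\bibitem[Gnedin and Pitman(2006)]{GP}
A.~Gnedin and J.~Pitman. Exchangeable Gibbs partitions and Stirling triangles. \emph{Journal of Mathematical Sciences}, 138:5674--5685, 2006.

\bibitem[Griffiths and Ghahramani(2011)]{GG}
T.~L. Griffiths and Z.~Ghahramani. The Indian buffet process: An introduction and review. \emph{Journal of Machine Learning Research}, 12:1185--1224, 2011.

\bibitem[Heaukulani et~al.(2014)]{HKG}
C.~Heaukulani, D.~A. Knowles, and Z.~Ghahramani. Beta diffusion trees and hierarchical feature allocations. arXiv:1408.3378, 2014.

\bibitem[James(2025)]{James}
L.~F. James. Coagulation-fragmentation duality of infinitely exchangeable partitions from coupled mixed Poisson species sampling models. arXiv:2508.18668, 2025.

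\bibitem[James et~al.(2024)]{JLR}
L.~F. James, J.~Lee, and N.~Ross. Network and interaction models for data with hierarchical granularity via fragmentation and coagulation. arXiv:2408.04866, 2024.

\bibitem[Kerov(2006)]{Kerov}
S.~Kerov. Coherent random allocations, and the Ewens--Pitman formula. \emph{Journal of Mathematical Sciences}, 138:5699--5710, 2006.

\bibitem[Neal(2003)]{Neal}
R.~M. Neal. Density modeling and clustering using Dirichlet diffusion trees. \emph{Bayesian Statistics}, 7:619--629, 2003.

\bibitem[Palla et~al.(2017)]{Palla}
K.~Palla, D.~Knowles, and Z.~Ghahramani. A birth-death process for feature allocation. In \emph{International Conference on Machine Learning}, 2017.

\bibitem[Perrone et~al.(2017)]{Perrone}
V.~Perrone, P.~A. Jenkins, D.~Span\`o, and Y.~W. Teh. Poisson random fields for dynamic feature models. \emph{Journal of Machine Learning Research}, 18, 2017.

\bibitem[Pitman(1999)]{Pitman}
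J.~Pitman. Coalescents with multiple collisions. \emph{Annals of Probability}, 27:1870--1902, 1999.

\bibitem[Teh et~al.(2011)]{TBE}
Y.~W. Teh, C.~Blundell, and L.~T. Elliott. Modelling genetic variations with fragmentation-coagulation processes. In \emph{Advances in Neural Information Processing Systems}, 2011.

\bibitem[Thibaux and Jordan(2007)]{TJ}
R.~Thibaux and M.~I. Jordan. Hierarchical beta processes and the Indian buffet process. In \emph{Artificial Intelligence and Statistics}, 2007.

\end{thebibliography}

\end{document}
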